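\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal calibration of oscillating processes]{Optimal Calibration of Oscillating Gaussian Processes with Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate $\alpha_+,\alpha_->0$ from the process $X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0}$, where $Y$ is stationary Gaussian with an unknown and arbitrary continuous correlation function. We show that a single change of sign reveals $\alpha_+/\alpha_-$ exactly. This leads to an estimator that has the locally minimax rate at every correlation function, and the minimax constant at every square integrable one. We give necessary and sufficient conditions for its consistency and for its asymptotic normality. Under long memory, the known rate $T^{1-H}$ improves to $\sqrt T$ for $H<3/4$ and to $T^{2-2H}$ for $H>3/4$.
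\end{abstract}
\maketitle

\section{Introduction}

Processes whose scale switches at a threshold arise as solutions of equations with a discontinuous diffusion coefficient. For Brownian noise, Lejay and Pigato \cite{LP} estimated the two values of the coefficient from high frequency data. For fractional noise, Garz\'on, Le\'on and Torres \cite{GLT} found that the solution is a piecewise linear function of the noise. Starting from this, Ilmonen, Torres and Viitasaari \cite{ITV} introduced the oscillating Gaussian process
\begin{equation}\label{model}
X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0},
\end{equation}
where $Y$ is stationary Gaussian with unit variance and covariance $r$. They estimated $\alpha=(\alpha_+,\alpha_-)$ from the first two empirical moments of $X$ on $[0,T]$. Their main theorems give $L^p$-consistency when $r(t)\to0$, and asymptotic normality when $r$ is integrable or $r(t)\sim ct^{2H-2}$ with $\frac12\le H<1$. (We read their Assumption 3.1(2) as $tr(t)\to c$, as their normalisation requires.) We know of no later improvement for this model, and of no lower bound.

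More is known when the Gaussian process itself is observed. The limit theory of its empirical variance goes back to \cite{Taqqu,BM}, and quantitative versions are given in \cite{EV,DEKN,EC}. Efficient estimation of functionals of a spectral density is treated in \cite{HI,Gin}. These results do not apply to \eqref{model}, because one cannot pass from $X$ to a Gaussian process without knowing $\alpha_+/\alpha_-$.

We show that not knowing this ratio costs nothing. Whatever $r$ is, one formula recovers it exactly as soon as $X$ has changed sign. The formula needs no derivative, quadratic variation or local time. The resulting estimator of $\alpha$ does not use $r$, and its error has order
\begin{equation}\label{vT}
v_T=\Big(\frac1{T^2}\int_0^T\!\!\int_0^Tr(t-s)^2\,ds\,dt\Big)^{1/2}
\end{equation}
for every $r$ and $T$. We prove a matching local minimax lower bound, also for every $r$ and $T$. In the cases covered by \cite{ITV}, the rates compare as follows.

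\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|l}
covariance & rate in \cite{ITV} & new rate & optimal in\\ \hline
$r\in L^1(\R)$ & $\sqrt T$ & $\sqrt T$ & rate and constant\\
$H=1/2$ & $\sqrt{T/\log T}$ & $\sqrt T$ & rate and constant\\
$1/2<H<3/4$ & $T^{1-H}$ & $\sqrt T$ & rate and constant\\
$H=3/4$ & $T^{1/4}$ & $\sqrt{T/\log T}$ & rate and constant\\
$3/4<H<1$ & $T^{1-H}$ & $T^{2-2H}$ & rate
\end{tabular}
\end{center}

\noindent In the first row the limiting variance is strictly smaller than in \cite{ITV}.

Section \ref{sec:ogp} studies the paths of $X$ and proves the recovery formula. Section \ref{sec:cal} states the results on estimation and then proves them. It goes on to construct an asymptotically equivalent estimator from discrete observations, and ends with self-similar driving processes. Section \ref{sec:dis} discusses what remains open.

\section{Oscillating Gaussian processes}\label{sec:ogp}

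We write $x^\pm=\max(\pm x,0)$.

\begin{definition}
Let $Y=(Y_t)_{t\in\R}$ be a centered stationary Gaussian process with continuous covariance $r(t)=\int e^{i\lambda t}\mu(d\lambda)$ and $r(0)=1$. For $\alpha_+,\alpha_->0$, we call $X=\alpha_+Y^+-\alpha_-Y^-$ the oscillating Gaussian process (OGP) with parameters $(\alpha,r)$.
\end{definition}

We take a continuous version of $Y$ if there is one, and a jointly measurable version otherwise. Nothing else is assumed unless stated. Put
\[
\av{Z}_T=\frac1T\int_0^TZ_t\,dt,\qquad Q_T=\av{Y^2}_T-1 .
\]
The letters $c,C$ denote positive constants that may change from line to line. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

We use the following standard facts \cite{NP,Led}. The monic Hermite polynomials satisfy $\E H_k(Y_s)H_l(Y_t)=k!\,r(t-s)^k\1_{k=l}$. With the Cauchy--Schwarz inequality this gives
\begin{equation}\label{var}
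\E Q_T^2=2v_T^2,\qquad \operatorname{Var}\av{f(Y)}_T\le v_T\,\E f(Y_0)^2 .
\end{equation}
By hypercontractivity, all $L^p$-norms are equivalent on a fixed finite sum of Wiener chaoses. Finally, let $f$ be a $K$-Lipschitz function of the path on a compact interval, either for the supremum norm or for the $L^p$-norm with normalised Lebesgue measure. Since $r(0)=1$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}f(Y)\le K^2$. If $\P(f(Y)>x)=\bar\Phi(y)$ and $z>0$, the isoperimetric inequality gives
\begin{equation}\label{iso}
\P(f(Y)>x+Kz)\le\bar\Phi(y+z)\le e^{-yz}\bar\Phi(y).
\end{equation}

Let $A_T=\{\av{X^+}_T>0,\ \av{X^-}_T>0\}$ be the event that both signs are observed.

\begin{lemma}\label{lem:sign}
For every $p\ge1$ we have $\P(A_T^c)\le C_pv_T^p$, where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
The polynomial $f(x)=x(x-1)^2$ is nonnegative on $[0,\infty)$, while $\E f(Y_0)=-2$. Hence, by \eqref{var} and hypercontractivity,
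\[
\P(\av{Y^-}_T=0)\le\E\big|\av{f(Y)}_T+2\big|^{2p}\le C_pv_T^p .
\]
The other sign is symmetric.
\end{proof}

The next lemma is deterministic. It says that, at a typical point of increase, the left and right increments of a monotone function agree in geometric mean over scales. Symmetry results of this kind, for densities and average densities of measures satisfying density hypotheses, are due to Mattila \cite{Mat} and M\"orters \cite{Mor}. Here we can assume only a very weak modulus of continuity. We fix the scales
\[
\delta_1=1,\qquad\delta_{j+1}=e^{-1/\delta_j}.
\]

\begin{lemma}\label{lem:det}
Let $F:\R\to\R$ be continuous and nondecreasing, with $\nu=dF$ supported in an interval of length one. Put
\[
R_\delta(u)=F(u+\delta)-F(u),\quad L_\delta(u)=F(u)-F(u-\delta),\quad\omega(\delta)=\sup_uR_\delta(u),
\]
and assume that
\begin{equation}\label{mod}
\omega(\delta_{j+1})=O(\delta_j^{1/3}).
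\end{equation}
Then, for $\nu$-almost every $u$, all $R_\delta(u)$ and $L_\delta(u)$ are positive and
\begin{equation}\label{good}
\frac1n\sum_{j=1}^n\log\frac{R_{\delta_j}(u)}{L_{\delta_j}(u)}\to0 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\nu$ is a probability measure on $[0,1]$. Let $\delta\le1$ and $D_\delta=\log(R_\delta/L_\delta)$.

\emph{Step 1: tails.} For $u\in I_k=[k\delta,(k+1)\delta)$ we have $R_\delta(u)\ge F((k+1)\delta)-F(u)$ and $L_\delta(u)\le\nu(I_{k-1}\cup I_k)$. Since $F$ is continuous, the first inequality gives $\nu\{u\in I_k:R_\delta(u)\le x\}\le x$. Sum over $k$, once with $x$ fixed and once with $x=e^{-s}\nu(I_{k-1}\cup I_k)$. Together with the symmetric argument for $L_\delta$, this yields
\begin{equation}\label{tails}
\nu(R_\delta\wedge L_\delta\le x)\le4x/\delta,\qquad\nu(|D_\delta|>s)\le4e^{-s}.
\end{equation}
This proves the positivity claim. It also shows that $\log R_\delta$ and $\log L_\delta$ are integrable and that $\int D_\delta^4\,d\nu\le C$.

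\emph{Step 2: cancellation.} We claim that $G(t)=\int_{-\infty}^tD_\delta\,d\nu$ satisfies $0\le G\le\omega(\delta)$. The reason is the balance of up- and downcrossings familiar from queueing theory. The function $R_\delta$ is continuous, with $dR_\delta(u)=dF(u+\delta)-dF(u)$ and $R_\delta(u)=L_\delta(u+\delta)$. Evaluate $\int_{-\infty}^t\log(x+R_\delta)\,dR_\delta$ by the chain rule and let $x\downarrow0$. We get
\[
\int_0^{R_\delta(t)}\log y\,dy=\int_{-\infty}^{t+\delta}\log L_\delta\,d\nu-\int_{-\infty}^t\log R_\delta\,d\nu .
\]
Substituting $y=F(u)-F(t)$ on the left gives
\[
G(t)=\int_t^{t+\delta}\log\frac{L_\delta(u)}{F(u)-F(t)}\,\nu(du).
\]
In this integral $F(u)-F(t)\le L_\delta(u)\le\omega(\delta)$. Hence
\[
0\le G(t)\le\int_0^{\omega(\delta)}\log\frac{\omega(\delta)}y\,dy=\omega(\delta).
\]
The same formula shows that $G$ has compact support.

\emph{Step 3: two scales.} For $\delta'\le1$ and $x>0$, let $f=\log(R_{\delta'}\vee x)-\log(L_{\delta'}\vee x)$. This function has total variation at most $4/x$, so
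\[
\Big|\int fD_\delta\,d\nu\Big|=\Big|\int G\,df\Big|\le4\omega(\delta)/x .
\]
Also $|D_{\delta'}-f|\le|D_{\delta'}|\1_{R_{\delta'}\wedge L_{\delta'}\le x}$. H\"older's inequality and \eqref{tails} thus give $\int|D_{\delta'}-f||D_\delta|\,d\nu\le C(x/\delta')^{1/2}$. With $x=\omega(\delta)^{2/3}(\delta')^{1/3}$ we obtain
\begin{equation}\label{decor}
\Big|\int D_{\delta'}D_\delta\,d\nu\Big|\le C\big(\omega(\delta)/\delta'\big)^{1/3}.
\end{equation}

\emph{Step 4: conclusion.} For $j\le k-2$, assumption \eqref{mod} gives
\[
\omega(\delta_k)/\delta_j\le C\delta_{k-1}^{1/3}/\delta_{k-2}=C\delta_{k-1}^{1/3}\log(1/\delta_{k-1}).
\]
The bounds \eqref{decor} are therefore summable over all such pairs, and $S_n=\sum_{j\le n}D_{\delta_j}$ satisfies $\int S_n^2\,d\nu=O(n)$. It follows that $S_{n^2}/n^2\to0$ almost everywhere. By \eqref{tails} and the Borel--Cantelli lemma, almost everywhere $|D_{\delta_j}|\le2\log j$ for large $j$. This fills the gaps between the squares.
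\end{proof}

The modulus of continuity of $Y$ may be arbitrarily poor. Its running maximum nevertheless satisfies \eqref{mod}.

\begin{lemma}\label{lem:mod}
Let $Y$ be continuous. Let $J=[a,a+b]$ with $b\le1$, let $a'\in(a,a+b)$, and let $\phi\in C^1(J)$ be positive. Put $W=Y/\phi$ and $\overline W(t)=\max_{[a,t]}W$. Then, almost surely, the restriction of $\overline W$ to $[a',a+b]$, extended by constants, satisfies \eqref{mod}.
\end{lemma}

\begin{proof}
The constants may depend on $r,J,a'$ and $\phi$. We first show that, for small $h$,
\begin{equation}\label{incr}
\E[\overline W(s+h)-\overline W(s)]\le C\sqrt h,\qquad a'\le s\le a+b-h .
\end{equation}
Let $e(u)=\E\max_{[0,u]}Y<\infty$. By stationarity,
\[
e(u+h)-e(u)=\E\big(\max_{[0,h]}Y-\max_{[-u,0]}Y\big)^+,
\]
which is nonincreasing in $u$. With $n=\lfloor h^{-1/2}\rfloor$ and $e(0)=0$, it follows that
\[
e(nh+h)-e(nh)\le e(nh+h)/(n+1)\le e(2)\sqrt h .
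\]
If $\sqrt h\le a'-a$, then
\[
\overline W(s+h)-\overline W(s)\le\big(\max_{[s,s+h]}W-\max_{[s-nh,s]}W\big)^+ .
\]
On $[s-nh,s+h]$ we have $|W-Y/\phi(s)|\le C\sqrt h\max_J|Y|$, and \eqref{incr} follows.

Now let $\delta$ be small and $\epsilon=(\log(1/\delta))^{-1/3}$. Cut $[a',a+b]$ into intervals of length $\delta$, the last one possibly shorter. Let $Z_k$ be the increments of $\overline W$ over them, so that $\omega(\delta)\le2\max_kZ_k$. Write $\P(Z_k>\epsilon/2)=\bar\Phi(y_k)$. Markov's inequality gives
\[
\bar\Phi(y_k)\le C\sqrt\delta/\epsilon\le\delta^{1/4},\qquad\sum_k\bar\Phi(y_k)\le\frac2\epsilon\,\E\sum_kZ_k\le\frac C\epsilon .
\]
The first bound implies $y_k\ge c\epsilon^{-3/2}$. Each $Z_k$ is a $(2/\min\phi)$-Lipschitz function of $Y$, so \eqref{iso} yields
\[
\P(\omega(\delta)>2\epsilon)\le\sum_k\P(Z_k>\epsilon)\le C\epsilon^{-1}\exp(-c\epsilon^{-1/2}).
\]
For $\delta=\delta_{j+1}$ we have $\epsilon=\delta_j^{1/3}$, and the Borel--Cantelli lemma applies.
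\end{proof}

On $A_T$ we now define a statistic $\rho^*$ of the path $(X_t)_{t\in[0,T]}$.
\begin{enumerate}
\item[(a)] If the path is continuous and $X_0<0$, let $\tau\in(0,T)$ be its first zero and $M(t)=\max_{[0,t]}X$. Set
\begin{equation}\label{rho}
\log\rho^*=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\log\frac{M(\tau+\delta_j)}{|M(\tau-\delta_j)|},
\end{equation}
omitting the finitely many terms with $\delta_j\ge\tau\wedge(T-\tau)$.
\item[(b)] If the path is continuous and $X_0>0$, apply (a) to $-X$ and take the reciprocal.
\item[(c)] If the path is essentially unbounded, set
\[
\rho^*=\lim_{p\to\infty}\big(\av{(X^+)^p}_T/\av{(X^-)^p}_T\big)^{1/p}.
\]
\end{enumerate}

\begin{theorem}\label{thm:ratio}
Let $X$ be any OGP and $T>0$. Almost surely on $A_T$, one of the cases (a)--(c) occurs, the limit exists, and $\rho^*=\alpha_+/\alpha_-$.
\end{theorem}

\begin{proof}
\emph{Continuous $Y$.} The process $-X$ is an OGP with $\alpha_+$ and $\alpha_-$ interchanged, so it suffices to treat (a). We show that zero is a typical level, by the standard device of splitting off one Gaussian coordinate.

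Choose $b\in(0,1]$ with $r\ge\frac12$ on $[0,b]$. Fix $J=[a,a+b]$ and $a'\in(a,a+b)$. Let $\xi$ be $\int_JY_s\,ds$, normalised to have unit variance. Then $\phi(t)=\E(\xi Y_t)$ is a positive multiple of $\int_Jr(t-s)\,ds$, so it is positive and $C^1$ on $J$. The process $W-\xi=(Y-\xi\phi)/\phi$ is independent of $\xi$. Hence so is the function $F=\overline W-\xi$ on $[a',a+b]$, which we extend by constants.

Call $u$ \emph{good} if the conclusion of Lemma \ref{lem:det} holds for $F$ at $u$. By Lemmas \ref{lem:det} and \ref{lem:mod}, almost surely $dF$-almost every point is good. The map $u(x)=\inf\{t:F(t)\ge x\}$ sends Lebesgue measure on $(F(a'),F(a+b)]$ to $dF$. Since $-\xi$ has a density and is independent of $F$, Fubini's theorem shows that $u(-\xi)$ is good almost surely on the event
\begin{equation}\label{event}
\overline W(a')<0\le\overline W(a+b).
\end{equation}
This holds simultaneously for all rational $a,a'$.

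In case (a), choose rationals with $0\le a<a'<\tau<a+b$. Then \eqref{event} holds and $u(-\xi)=\tau$, so $\tau$ is good. As $\overline W(\tau)=0$, for small $\delta$ we have $R_\delta(\tau)=\overline W(\tau+\delta)$ and $L_\delta(\tau)=|\overline W(\tau-\delta)|$.

It remains to remove $\phi$. Let $\overline Y(t)=\max_{[0,t]}Y$ and fix a small $\eta>0$. We have $\max_{[0,\tau-\eta]}Y<0$, while $Y_{\tau\pm\delta}\to0$ as $\delta\to0$. So for small $\delta$ the maxima defining $\overline Y(\tau\pm\delta)$ and $\overline W(\tau\pm\delta)$ can all be taken over $[\tau-\eta,\tau\pm\delta]$. The ratios $\overline Y(\tau\pm\delta)/\overline W(\tau\pm\delta)$ then lie between the minimum and the maximum of $\phi$ on $[\tau-\eta,\tau+\eta]$. Hence both tend to $\phi(\tau)$. Since $M=\alpha_+\overline Y^+-\alpha_-\overline Y^-$, we get
\[
\log\frac{M(\tau+\delta)}{|M(\tau-\delta)|}=\log\frac{\alpha_+}{\alpha_-}+\log\frac{R_\delta(\tau)}{L_\delta(\tau)}+o(1),
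\]
and \eqref{good} gives the claim.

\emph{$Y$ without a continuous version.} Belyaev's theorem \cite{Bel} states that a separable stationary Gaussian process with continuous covariance is either almost surely continuous or almost surely unbounded on every interval. Here the second alternative holds.

The variables $S_p^\pm=\av{(Y^\pm)^p}_T^{1/p}$ are nondecreasing in $p$ and have variance at most one. Their common mean $e_p$ is continuous in $p$. Suppose that $e_p$ is bounded. Then $K=\E\operatorname{ess\,sup}_{[0,T]}|Y|<\infty$. Each $Y_t$ is an $L^2$-limit of local averages of $Y$, so $\E\max_{t\in I}|Y_t|\le K$ for every finite $I\subset[0,T]$. A separable version would then be bounded on $[0,T]$, a contradiction.

Thus, for large $k$, there are $p_k\uparrow\infty$ with $e_{p_k}=k$. Chebyshev's inequality and the Borel--Cantelli lemma give $S_{p_k}^\pm/k\to1$ almost surely. So case (c) occurs, and $S_p^+/S_p^-\to1$ by monotonicity in $p$.
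\end{proof}

\section{Model calibration}\label{sec:cal}

Once the ratio is known, the two halves of the path can be put on the same scale. We define $\alpha^*(T)=(\alpha_+^*(T),\alpha_-^*(T))$ on $A_T$ by
\[
\alpha_+^*(T)=\av{(X^+-\rho^*X^-)^2}_T^{1/2},\qquad\alpha_-^*(T)=\alpha_+^*(T)/\rho^*,
\]
and outside $A_T$ by $\alpha_\pm^*(T)=\av{(X^\pm)^2}_T^{1/2}$. The three theorems below are proved in Subsection \ref{sub:proofs}. Their constants do not depend on $\alpha$, $r$ or $T$.

\begin{theorem}\label{thm:lp}
For every OGP, every $T>0$ and every $p\ge1$,
\begin{equation}\label{expand}
\Big\|\frac{\alpha_\pm^*(T)}{\alpha_\pm}-1-\frac{Q_T}2\Big\|_p\le C_pv_T^2 .
\end{equation}
In particular,
\begin{equation}\label{risk}
\Big\|\frac{\alpha_\pm^*(T)}{\alpha_\pm}-1\Big\|_p\le C_pv_T,\qquad
\Big|\E\Big(\frac{\alpha_\pm^*(T)}{\alpha_\pm}-1\Big)^2-\frac{v_T^2}2\Big|\le Cv_T^3 .
\end{equation}
We have $\alpha^*(T)\to\alpha$ in $L^p$ if and only if $\mu$ has no atoms. If $\mu$ has an atom, there is a pair $(\alpha',r')$ such that no estimator is consistent at both $(\alpha,r)$ and $(\alpha',r')$.
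\end{theorem}

To describe the limiting distribution, put
\[
\kappa_T=\frac1{v_T}\sup_x\mu\big([x,x+1/T]\big),\qquad V(T)=\int_{-T}^Tr(t)^2\,dt .
\]

\begin{theorem}\label{thm:clt}
For every OGP and every $T>0$,
\[
\sup_x\Big|\P\Big(\frac{\sqrt2}{v_T}\Big(\frac{\alpha_\pm^*(T)}{\alpha_\pm}-1\Big)\le x\Big)-\Phi(x)\Big|\le C\kappa_T .
\]
Moreover, $v_T^{-1}(\alpha^*(T)-\alpha)\to\mathcal N(0,\frac12\alpha\alpha^\top)$ in law as $T\to\infty$ if and only if $\kappa_T\to0$. If $V$ is slowly varying, then $v_T^2\sim V(T)/T$ and $\kappa_T\to0$.
\end{theorem}

\begin{corollary}\label{cor}
The following limits hold in law.
\begin{enumerate}
\item If $r\in L^2(\R)$, then
\[
\sqrt T(\alpha^*(T)-\alpha)\to\mathcal N\Big(0,\tfrac12\int_\R r(t)^2dt\;\alpha\alpha^\top\Big).
\]
\item If $r(t)\sim ct^{-1/2}$, then
\[
\sqrt{T/\log T}\,(\alpha^*(T)-\alpha)\to\mathcal N(0,c^2\alpha\alpha^\top).
\]
\item If $r(t)\sim ct^{2H-2}$ with $H\in(\frac34,1)$, then
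\[
T^{2-2H}(\alpha^*(T)-\alpha)\to\tfrac c2Z_H\,\alpha,
\]
where the Rosenblatt variable $Z_H$ is the double Wiener integral of $|t-s|^{2H-2}$ over $[0,1]^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1) and (2), $V$ is slowly varying. Item (3) follows from \eqref{expand} and the classical limit theorem for $Q_T$ \cite{Taqqu}. Indeed, by \eqref{KL} below, $T^{2-2H}Q_T$ has the law of the double Wiener integral of $T^{2-2H}r(T(t-s))$ over $[0,1]^2$. This kernel tends to $c|t-s|^{2H-2}$ in $L^2$ by dominated convergence.
\end{proof}

\begin{remark}\label{rem:compare}
By the delta method, the estimator of $\alpha_+$ in \cite{ITV} fluctuates like $\av{f(Y)}_T$, where $f=(\sqrt{2\pi}\alpha_-g+g^2)/(\alpha_++\alpha_-)$ and $g(y)=\alpha_+y^+-\alpha_-y^-$. In the expansion $f=\sum\beta_kH_k$ we have
\[
\beta_1=\sqrt{\pi/2}\,\alpha_-+\sqrt{2/\pi}\,(\alpha_+-\alpha_-)>0,\qquad\beta_2=\alpha_+/2 .
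\]
The term $\beta_1$ causes the slower rates under long memory. If $\alpha_+\ne\alpha_-$, as assumed in \cite{ITV}, the even part of $f$ contains a nonzero multiple of $|y|$, so $\beta_4\ne0$. For $r\in L^1(\R)$ the limiting variance is $\sum_{k\ge1}k!\beta_k^2\int r^k$. All its terms are nonnegative, the fourth is positive, and the second alone is the variance in Corollary \ref{cor}(1).
\end{remark}

We turn to optimality when $r$ is unknown. Let $[f]_T$ denote the right-hand side of \eqref{vT} with $f$ in place of $r$. For $\eta\in(0,1)$, let $\mathcal U_T(\eta)$ be the set of parameters $(\alpha',r')$ with
\[
|\alpha'_\pm/\alpha_\pm-1|\le\eta,\qquad[r'-r]_T\le\eta v_T .
\]
The local minimax risk at $(\alpha,r)$ is
\[
\mathcal R_T(\eta)=\inf_{\hat a}\ \sup_{(\alpha',r')\in\mathcal U_T(\eta)}\E_{\alpha',r'}\big(\hat a/\alpha'_+-1\big)^2,
\]
where $\hat a$ ranges over all measurable functions of the path on $[0,T]$. The case of $\alpha_-$ is symmetric.

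\begin{theorem}\label{thm:minimax}
Let $(\alpha,r)$ be arbitrary and $\eta\in(0,1)$.
\begin{enumerate}
\item For every $T>0$, we have $c\eta^2v_T^2\le\mathcal R_T(\eta)\le Cv_T^2$ with absolute constants.
\item If $V$ is slowly varying, then
\[
\frac12\le\liminf_{T\to\infty}\frac{\mathcal R_T(\eta)}{v_T^2}\le\limsup_{T\to\infty}\frac{\mathcal R_T(\eta)}{v_T^2}\le\frac{(1+\eta)^2}2 .
\]
\end{enumerate}
Both upper bounds are achieved by $\alpha_+^*(T)$.
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:lp}, \ref{thm:clt} and \ref{thm:minimax}}\label{sub:proofs}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
By Theorem \ref{thm:ratio}, almost surely
\begin{equation}\label{oracle}
\alpha_\pm^*(T)=\alpha_\pm\sqrt{1+Q_T}\;\1_{\av{Y^\pm}_T>0}.
\end{equation}
We have $|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$. So the variable in \eqref{expand} is bounded in absolute value by $Q_T^2/2+\sqrt{1+Q_T}\,\1_{A_T^c}$. Now \eqref{expand} follows from $\|Q_T\|_p\le C_pv_T$, Lemma \ref{lem:sign} and H\"older's inequality. Together with \eqref{var} and $v_T\le1$, it gives \eqref{risk}.

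By Wiener's lemma, $v_T^2\to\sum_\lambda\mu(\{\lambda\})^2$. This proves consistency when there are no atoms. Conversely, consistency and \eqref{oracle} force $Q_T\to0$ in probability. As $Q_T$ is bounded in $L^4$, this implies $v_T\to0$.

Finally, let $w=\mu(\{-\lambda,\lambda\})>0$. Then $Y=Y'+Y''$, where $Y''_t=\sqrt w(\xi_1\cos\lambda t+\xi_2\sin\lambda t)$ and $(\xi_1,\xi_2)$ is standard normal and independent of $Y'$. The laws of $Y$ and $Y'+2Y''$ on the whole line are equivalent. Applying \eqref{model} to the latter gives an OGP with $\alpha'=\sqrt{1+3w}\,\alpha$. Equivalent laws have the same limits in probability, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
In view of \eqref{oracle}, we can use standard arguments for quadratic forms. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the kernel $r(t-s)/T$ on $L^2[0,T]$. The Karhunen--Lo\`eve expansion gives
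\begin{equation}\label{KL}
Q_T=\sum_k\lambda_k(\xi_k^2-1),\qquad\sum_k\lambda_k=1,\qquad\sum_k\lambda_k^2=v_T^2,
\end{equation}
with independent standard normal $\xi_k$. In particular $v_T\le\lambda_1/v_T$. We claim that
\begin{equation}\label{sieve}
\kappa_T/2\le\lambda_1/v_T\le6\pi\kappa_T .
\end{equation}
Write $\hat f(\lambda)=\int f(t)e^{-i\lambda t}dt$. Then $\lambda_1$ is the supremum of $T^{-1}\int|\hat f|^2d\mu$ over unit vectors $f\in L^2[0,T]$. The choice $f(t)=T^{-1/2}e^{ixt}$ gives the lower bound. For the upper bound we argue as in Gallagher's proof of the large sieve \cite{Gal}. On $I_k=[k/T,(k+1)/T]$,
\[
\sup_{I_k}|\hat f|^2\le\int_{I_k}\big(T|\hat f|^2+2|\hat f||\hat f'|\big).
\]
By Plancherel's theorem the right-hand sides sum to at most $6\pi T$. This proves \eqref{sieve}.

By the Berry--Esseen theorem, the distribution function of $Q_T/(\sqrt2v_T)$ differs from $\Phi$ by at most $C\sum\lambda_k^3/v_T^3\le C\lambda_1/v_T$. For $x\ge-\sqrt2/v_T$,
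\[
\frac{\sqrt2}{v_T}\big(\sqrt{1+Q_T}-1\big)\le x\iff\frac{Q_T}{\sqrt2v_T}\le x':=x+\frac{v_Tx^2}{2\sqrt2}.
\]
Here $x'$ has the sign of $x$ and $|x'|\ge|x|/2$, so $|\Phi(x')-\Phi(x)|\le Cv_T$. For smaller $x$ the event is empty and $\Phi(x)\le Cv_T$. Since also $\P(A_T^c)\le Cv_T\le C\kappa_T$, the stated bound follows. If $\kappa_T\to0$, it gives the joint limit, because $\alpha^*(T)$ is a multiple of $\alpha$ on $A_T$.

Conversely, assume the normal limit. Since $(\alpha_+^*(T)/\alpha_+-1)/v_T\ge-1/v_T$, we must have $v_T\to0$. By \eqref{expand}, $Q_T/(2v_T)$ then has a centered normal limit. It is bounded in $L^4$, so its third moment $\sum\lambda_k^3/v_T^3$ tends to zero. Hence $\kappa_T\to0$ by \eqref{sieve}.

Lastly, for every $\epsilon\in(0,1)$ we have $(1-\epsilon)V(\epsilon T)\le Tv_T^2\le V(T)$ and
\[
T\lambda_1\le\int_{-T}^T|r|\le\sqrt{2\epsilon TV(T)}+\sqrt{2T(V(T)-V(\epsilon T))}.
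\]
For slowly varying $V$, these give $Tv_T^2\sim V(T)$ and $\lambda_1=o(v_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
On $\mathcal U_T(\eta)$ we have $[r']_T\le(1+\eta)v_T$, so the upper bounds follow from \eqref{risk}.

For the lower bounds we use the van Trees inequality \cite{GL} with the squared cosine prior. It states that, in a regular model indexed by $|\theta|\le h$ with Fisher information at most $I$, every estimator $\hat s$ of a smooth increasing function $s_\theta$ has Bayes risk
\begin{equation}\label{vt}
\E(\hat s-s_\theta)^2\ge\frac{\inf_\theta(ds_\theta/d\theta)^2}{I+\pi^2/h^2}.
\end{equation}
As $\mu$ need not have a density, we first taper $r$. We then pass to independent coordinates by circulant embedding, a device known from simulation \cite{WC}.

\emph{Step 1: the alternatives.} Fix $\ell\in(0,T]$, $\epsilon\in(0,1]$ and $B>0$. Put
\[
q(t)=r(t)\Big(1-\frac{|t|}\ell\Big)^+,\quad P=T+2\ell,\quad\sigma^2=\frac1P\int q^2,\quad\gamma=B\sqrt{\frac{2\ell}P},
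\]
and assume that $\gamma\le\frac12$ and $B\sigma\le\frac12$. Since
\[
[f]_T^2=\frac1T\int\Big(1-\frac{|t|}T\Big)^+f(t)^2\,dt,
\]
we have $\sigma^2\le T^{-1}\int q^2\le v_T^2$. The function $q$ is positive definite, so $0\le\hat q\le\int|q|\le\sqrt{2\ell P}\,\sigma$. For $|\theta|\le B/\sigma$ we thus have $|\theta|\hat q/P\le\gamma$, and
\[
q_\theta=q+\frac\theta P\,q*q
\]
is a covariance function with $q_\theta(0)=1+\theta\sigma^2$.

Let $W^\theta$ be a centered Gaussian process with covariance $q_\theta$, independent of $Y$. Applying \eqref{model} to $\sqrt{1-\epsilon}\,Y+\sqrt\epsilon\,W^\theta$ gives an OGP with parameters $(s_\theta\alpha,r_\theta)$, where
\[
s_\theta^2=1+\epsilon\theta\sigma^2,\qquad r_\theta-r=\frac\epsilon{s_\theta^2}\Big(q-r+\frac\theta P\,q*q-\theta\sigma^2r\Big).
\]
By Plancherel's theorem, $[\theta P^{-1}q*q]_T^2\le\gamma^2T^{-1}\int q^2\le\gamma^2v_T^2$. Therefore
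\begin{equation}\label{member}
|s_\theta-1|\le\epsilon B\sigma,\qquad[r_\theta-r]_T\le2\epsilon\big([q-r]_T+(\gamma+B\sigma)v_T\big).
\end{equation}

\emph{Step 2: the information.} Let $p_k=\hat q(2\pi k/P)/P$. By Parseval's identity, $\sum_{k\in\mathbb Z}p_k^2=\sigma^2$. Since $q_\theta$ vanishes outside $(-2\ell,2\ell)$, it agrees on $[-T,T]$ with its $P$-periodisation. The latter is continuous, and its Fourier coefficients $p_k(1+\theta p_k)$ are nonnegative, hence summable. On $[0,T]$ we may therefore take
\[
W_t^\theta=\sqrt{p_0}\,\zeta_0+\sum_{k\ge1}\sqrt{2p_k}\Big(\zeta_k\cos\frac{2\pi kt}P+\zeta_{-k}\sin\frac{2\pi kt}P\Big)
\]
with independent $\zeta_k\sim\mathcal N(0,1+\theta p_k)$.

Revealing $Y$ and all $\zeta_k$ can only lower the Bayes risk. The Fisher information in $Y$ and finitely many $\zeta_k$ is at most
\[
\frac12\sum_k\frac{p_k^2}{(1+\theta p_k)^2}\le\frac{\sigma^2}{2(1-\gamma)^2}.
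\]
We apply \eqref{vt}, and pass to all $\zeta_k$ by martingale convergence of the posterior means. Since $ds_\theta/d\theta=\epsilon\sigma^2/(2s_\theta)$ and $s_\theta^2\le1+B\sigma$, every estimator satisfies
\begin{equation}\label{lower}
\sup_\theta\E_\theta\Big(\frac{\hat a}{s_\theta\alpha_+}-1\Big)^2\ge\frac{\epsilon^2\sigma^2}{(1+B\sigma)^2\big(2(1-\gamma)^{-2}+4\pi^2/B^2\big)}.
\end{equation}

\emph{Step 3: proof of (1).} Take $\ell=T$, $B=\frac12$ and $\epsilon=\eta/4$. As $|q-r|\le|r|$, \eqref{member} shows that the alternatives lie in $\mathcal U_T(\eta)$. Moreover,
\[
\sigma^2\ge\frac1{3T}\int\Big(1-\frac{2|t|}T\Big)^+r(t)^2\,dt=\frac{v_{T/2}^2}6\ge\frac{v_T^2}6 .
\]
The last inequality holds because $Q_T$ is the average of two variables distributed as $Q_{T/2}$. Now \eqref{lower} gives (1).

\emph{Step 4: proof of (2).} Take $\epsilon=1$ and $\ell=\beta T$, with $B\ge1$ and $\beta>0$ fixed so that $B\sqrt{2\beta}\le\eta/4$. For every $a\in(0,1)$,
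\[
\int_{-T}^T(q-r)^2\le a^2V(T)+V(T)-V(a\beta T).
\]
By slow variation, the left-hand side is $o(V(T))$. Thus $[q-r]_T=o(v_T)$ and $\sigma^2\sim v_T^2/(1+2\beta)\to0$. By \eqref{member}, the alternatives lie in $\mathcal U_T(\eta)$ for large $T$. Hence \eqref{lower} gives
\[
\liminf_{T\to\infty}\frac{\mathcal R_T(\eta)}{v_T^2}\ge\frac1{(1+2\beta)\big(2(1-B\sqrt{2\beta})^{-2}+4\pi^2/B^2\big)}.
\]
Let $\beta\to0$ and then $B\to\infty$.
\end{proof}

\begin{remark}
Let $r(t)\sim ct^{2H-2}$ with $H>\frac34$. The alternatives in Step 3 satisfy $|r_\theta|\le2|r|+2v_T\1_{[-2T,2T]}$. For $T\ge1$ they therefore lie in one fixed class $\{|r'(t)|\le K(1+|t|)^{2H-2}\}$. So $T^{2-2H}$ is the minimax rate over this class, even when $H$ is known.
\end{remark}

\subsection{Estimation based on discrete observations}

Formula \eqref{rho} uses arbitrarily fine scales and is not meant for computation. We now obtain the same limits from finitely many observations.

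Let $0=t_0<\dots<t_N=T_N$ have mesh $\Delta_N$, and put $\underline t=t_{k-1}$ for $t\in[t_{k-1},t_k)$. Define
\[
\av Z^N=\frac1{T_N}\sum_{k=1}^NZ_{t_{k-1}}(t_k-t_{k-1}),\qquad
w_N(k)=\frac1{T_N^2}\int_0^{T_N}\!\!\int_0^{T_N}|r(\underline t-\underline s)|^k\,ds\,dt,
\]
as well as $\tilde v_N=w_N(2)^{1/2}$ and $\tilde Q_N=\av{Y^2}^N-1$. Then \eqref{var} holds for the discrete averages, with $\tilde v_N$ in place of $v_T$.

For $j\ge1$, two Gaussian integrations by parts give
\[
b_j:=\E\big[|Y_0|H_{2j+1}'(Y_0)\big]=(-1)^{j-1}\sqrt{2/\pi}\,(2j+1)\,(2j-3)!!,
\]
with $(-1)!!=1$. By Wallis' formula, $(2j+1)!/b_j^2\le Cj^{3/2}$. For $m\ge1$ let
\[
\Lambda_m=\sum_{j=1}^m\frac1j,\qquad\psi_m=\frac1{\Lambda_m}\sum_{j=1}^m\frac{H_{2j+1}}{j\,b_j},\qquad f_\pm=\frac12H_2\pm\psi_m .
\]
The polynomial $\psi_m$ is odd and $\E[|Y_0|\psi_m'(Y_0)]=1$. Start from $a_\pm=(2\av{(X^\pm)^2}^N)^{1/2}$ and apply twice the map
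\begin{equation}\label{newton}
(a_\pm)\mapsto\Big(a_\pm\exp\big\langle f_\pm(X^+/a_+-X^-/a_-)\big\rangle^N\Big).
\end{equation}
We call the result $\tilde\alpha(N)$, and set $\tilde\alpha(N)=0$ if a starting value vanishes.

\begin{theorem}\label{thm:discrete}
\leavevmode
\begin{enumerate}
\item Let $m=1$. For any $r$ and any partitions with $\tilde v_N\to0$, we have $\tilde\alpha(N)-\alpha=O_\P(\tilde v_N)$. If $t_k=k\Delta$ with $\Delta$ fixed and $\sum_kr(k\Delta)^2<\infty$, then $\sqrt N(\tilde\alpha(N)-\alpha)$ has a centered normal limit.
\item Let $T_N\to\infty$, $\Delta_N\to0$ and $m=\lceil\min(1/\Delta_N,\log\log T_N)\rceil$. Assume one of the following:
\begin{enumerate}
\item $r(t)=O(t^{-\beta})$ for some $\beta>\frac12$;
\item $r(t)\sim ct^{2H-2}$ with $H\in[\frac34,1)$;
\item $r\in L^2(\R)$ and $T_N\sup_{0\le s\le\Delta_N}(1-r(s))\to0$.
\end{enumerate}
Then $\tilde\alpha(N)-\alpha^*(T_N)=o_\P(v_{T_N})$. Hence Corollary \ref{cor} holds for $\tilde\alpha(N)$.
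\end{enumerate}
\end{theorem}

\begin{remark}
The mesh condition in (c) is that of \cite[Theorem 3.7(1)]{ITV}. In (a) and (b) the mesh may tend to zero arbitrarily slowly.
\end{remark}

\begin{proof}
In the coordinates $z_\pm=\log(\alpha_\pm/a_\pm)$, the map \eqref{newton} is $z\mapsto z-\Psi(z)$, where
\[
\Psi_\pm(z)=\av{f_\pm(e^{z_+}Y^+-e^{z_-}Y^-)}^N .
\]
The entries of the Jacobian $\Psi'(0)$ are $\av{Yf_\pm'(Y)\1_{Y>0}}^N$ and $\av{Yf_\pm'(Y)\1_{Y<0}}^N$. Their means are $\frac12\pm\frac12$ and $\frac12\mp\frac12$, so $\E\Psi'(0)$ is the identity matrix $I$. The coefficients of $f_\pm$ and the Gaussian moments of order at most $4m+2$ are bounded by $(Cm)^{Cm}$. Hence, for some $1\le K_m\le(Cm)^{Cm}$,
\[
\E|\Psi(0)|\le K_m\tilde v_N,\qquad\E|\Psi'(0)-I|\le K_m\tilde v_N^{1/2},\qquad\E\sup_{|z|\le1}|\Psi''(z)|\le K_m .
\]
The first bound holds because $f_\pm$ is centered with Hermite rank two, and the second follows from \eqref{var}. Taylor's formula gives, uniformly in $|z|\le1$,
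\[
z-\Psi(z)=-\Psi(0)+O_\P(K_m)\big(\tilde v_N^{1/2}|z|+|z|^2\big).
\]
Suppose that $K_m^4\tilde v_N\to0$. By \eqref{var} the starting point is $O_\P(\tilde v_N^{1/2})$. The first iterate is then $O_\P(K_m\tilde v_N)$, and the second is $-\Psi(0)+o_\P(\tilde v_N)$. That is,
\begin{equation}\label{dexp}
\log\big(\tilde\alpha_\pm(N)/\alpha_\pm\big)=\tfrac12\tilde Q_N\pm\av{\psi_m(Y)}^N+o_\P(\tilde v_N).
\end{equation}
This proves the first claim of (1). The Breuer--Major theorem \cite{BM} gives the central limit theorem for square integrable functions of Hermite rank at least two of a stationary Gaussian sequence with square summable covariance. With the Cram\'er--Wold device, it proves the second claim.

For (2), write $T=T_N$. We first show that
\begin{equation}\label{QQ}
\|\tilde Q_N-Q_T\|_2=o(v_T).
\end{equation}
Under (c) this follows from $\|Y_t^2-Y_s^2\|_2^2\le8(1-r(t-s))$ and Minkowski's inequality. Otherwise, let $d_N(u)=\sup_{|h|\le\Delta_N}|r(u+h)^2-r(u)^2|$. Then
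\begin{align*}
\E(\tilde Q_N-Q_T)^2&=\frac2{T^2}\int_0^T\!\!\int_0^T\big[r(\underline t-\underline s)^2-2r(\underline t-s)^2+r(t-s)^2\big]ds\,dt\\
&\le\frac6T\int_{-T}^Td_N(u)\,du .
\end{align*}
The last integral is $o(V(T))$. Under (a) this is dominated convergence. Under (b) it holds because $V(T)\to\infty$ and $d_N(u)=o(r(u)^2)$ as $|u|\to\infty$, uniformly in $N$. In both cases $V(T)=O(Tv_T^2)$, which proves \eqref{QQ}.

In particular $\tilde v_N\sim v_T$. In all three cases $cT^{-1/2}\le v_T\le CT^{-c}$, while $K_m=T^{o(1)}$. So \eqref{dexp} applies, and it remains to show that $\av{\psi_m(Y)}^N=o_\P(v_T)$.

In all three cases $r(t)\to0$ at infinity, and so $|r(t)|<1$ for $t\ne0$. Fatou's lemma gives $\liminf_{t\to0}(1-r(t))/t^2>0$. Hence $|r(t)|\le e^{-c\min(t^2,1)}$. Splitting according to whether $|\underline t-\underline s|\le1$, we obtain for $j\le m\le2/\Delta_N$
\[
w_N(2j+1)\le\frac{2\Delta_N+Cj^{-1/2}}T+e^{-c(2j-1)}\tilde v_N^2\le Cj^{-1/2}v_T^2 .
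\]
By orthogonality of the Hermite polynomials,
\[
\E\big(\av{\psi_m(Y)}^N\big)^2\le\frac1{\Lambda_m^2}\sum_{j=1}^m\frac{(2j+1)!}{j^2b_j^2}\,w_N(2j+1)\le\frac{Cv_T^2}{\Lambda_m}=o(v_T^2).
\]
Comparing \eqref{dexp} and \eqref{QQ} with \eqref{expand} completes the proof.
\end{proof}

\subsection{Oscillating self-similar Gaussian processes}

Let $Y$ in \eqref{model} be centered, Gaussian and self-similar with known index $H$, with continuous covariance and $\E Y_1^2=1$. As observed in \cite{ITV}, the Lamperti transform $e^{Ht}X_{e^{-t}}$ is an OGP with the same $\alpha$. All our results thus apply to observations of $X$ on $[e^{-T},1]$. For the equation solved in \cite{GLT} one has $\alpha_++\alpha_-=1$. Its parameter is therefore recovered without error, as $\alpha_+=\rho^*/(1+\rho^*)$, once the solution changes sign on this interval.

\subsection{The case of bifractional Brownian motion}

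The Lamperti transform of a bifractional Brownian motion has exponentially decaying covariance \cite{SV}, and hence a bounded spectral density. So $\alpha^*(T)$ is efficient in the sense of Theorem \ref{thm:minimax}(2), and the bound in Theorem \ref{thm:clt} is $O(T^{-1/2})$. For Brownian motion $r(t)=e^{-|t|/2}$, and the limiting variance of $\sqrt T(\alpha_+^*(T)-\alpha_+)$ is $\alpha_+^2$. By Remark \ref{rem:compare}, that of the moment estimator is at least $\alpha_+^2+4\beta_1^2$. This tends to $(1+2\pi)\alpha_+^2$ as $\alpha_-\to\alpha_+$.

\section{Discussion}\label{sec:dis}

On the event $A_T$, calibrating a continuously observed OGP is the same problem as estimating the variance of a Gaussian process, and its difficulty is $v_T$ for every covariance. Theorem \ref{thm:ratio} also yields a test of the kind asked for in \cite{ITV}: reject $\alpha_+=\alpha_-$ when $A_T$ occurs and $\rho^*\ne1$. This test has level zero, and its type II error is at most $C_pv_T^p$ for every $p$.

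Two questions remain open. We have not determined the minimax constant when $V$ is not slowly varying, for instance when $H>\frac34$. Nor have we determined the smallest limiting variance when the sampling step is fixed.

\end{document}
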